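# Degree of semidefinite relaxations for zero-norm minimization based on the MPEC formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-norm minimization has an MPEC formulation and an exact penalty that need no bound on the variables. We ask what convex relaxations of this formulation lose when such a bound is missing or loose, and study a hierarchy that dominates those of Lasserre and Sherali–Adams. Without a bound, we determine for every linear system the first degree at which the relaxation has a nonzero value. For a generic $m\times n$ system with a solution having at most $m/2$ nonzero entries, the value is zero up to degree $n-m+1$ and exact at degree $n-m+2$. Under a bound $\|x\|_\infty\le M$, we estimate the least exact degree from both sides, and show that for Gaussian matrices and large $M$ it has order $\min\{n,\sqrt{n\ln M}\}$. Finally, for a fixed signal and $\ln n\ll m=n^{o(1)}$, we find the limiting value of the relaxations at the critical scale $M\asymp\sqrt{m/\ln n}$. There, raising the degree from a constant to $n^\gamma$ has the same effect as multiplying $M$ by $\sqrt{1-2\gamma}$.

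**Key words:** zero-norm minimization; MPECs; exact penalty; sums of squares; big-$M$ constant.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ with $m<n$, and let $b\ne0$ lie in the range of $A$. This paper is concerned with convex relaxations of the zero-norm minimization problem
$$\min_{x\in\mathbb R^n}\big\{\|x\|_0:\ Ax=b\big\},\tag{1}$$
where $\|x\|_0$ counts the nonzero entries of $x$. We write $r$ for the optimal value, $x^*$ for an optimal solution and $S$ for its support.

Problem (1) is the basic model of sparse reconstruction. It is usually replaced by $l_1$-norm minimization, or written as a mixed-integer program by means of a bound $\|x\|_\infty\le M$ (see the survey [18]). A tight valid bound is seldom available. This makes it attractive to use the mathematical program with equilibrium constraints (MPEC)
$$\min_{x,v}\big\{\langle e,e-v\rangle:\ Ax=b,\ \langle v,|x|\rangle=0,\ 0\le v\le e\big\},\tag{2}$$
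where $e$ is the vector of ones. Bi, Liu and Pan [2] proved, with no boundedness assumption, that
$$\min_{x,v}\big\{\langle e,e-v\rangle+\rho\langle v,|x|\rangle:\ Ax=b,\ 0\le v\le e\big\}\tag{3}$$
has the same optimal solutions as (2) for $\rho>1/\alpha$. Here $\alpha>0$ is any number such that the $r$th largest entry of $|x|$ exceeds $\alpha$ whenever $Ax=b$; it exists by [2, Lemma 3.2]. They derived a reweighted $l_1$-norm method from (3), and suggested building other convex relaxations on (2). We ask whether the freedom from a bound survives relaxation: *what does it cost not to know the size of the solution?*

In this paper, we measure the cost by the degree of a semidefinite relaxation. Let $\lambda_d(M)$ be the value at degree $d$, where $M=\infty$ means that no bound is imposed, and let $d^*(M)$ be the least degree with $\lambda_d(M)=r$. We obtain three kinds of results.

- Let $\kappa$ be the least number of columns whose deletion makes $Ax=b$ inconsistent. Then $\lambda_d(\infty)=0$ if and only if $d\le\kappa$, and no penalty parameter helps. For generic data with $2r\le m$, the value jumps from $0$ to $r$ at $d=n-m+2$. This happens even when $r=1$.
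- For all data, $d^*(M)=O\big(\sqrt{n(r\ln n+\ln(M/\alpha))}\big)$, so the exact penalty threshold controls the degree. For Gaussian matrices we prove a matching lower bound when $m+r\ln n\le\ln M\le n$.
- For Gaussian matrices, a fixed signal, $\ln n\ll m=n^{o(1)}$ and $M=\omega\sqrt{m/(2\ln n)}$, the value at degree $n^\gamma$, $0<\gamma<1/2$, tends to
$$\min_{I\subseteq S}\Big\{r-|I|+\frac{\|x_I^*\|}{\omega\sqrt{1-2\gamma}}\Big\}.$$

Lasserre's hierarchy [14] was applied to the complementarity formulation by d'Aspremont [5], who added a ball constraint and gave no estimate of the exact order. Bertsimas and Johnson [1] studied conic relaxations of a regularized version of (1). We know of no earlier degree lower bounds of the above kind for (2) or (3).

The closest results concern the binary knapsack problem $\min\{\sum z_i:\sum z_i\ge1/P\}$. Its sum-of-squares rank is $\Omega(\sqrt{n\ln P})$ for $2\le P\le2^n$ [10] and $O(\sqrt n\ln P)$ [12]; see also [11, 13]. Those lower bounds do not transfer to (2), because a general matrix has no symmetry and continuous variables can shorten certificates. For example, $x\ge0$, $\sum x_i=1$ and $x_i=z_ix_i$ give the quadratic certificate $\sum z_i-1=\sum_{i\ne j}x_iz_j$. Our main task is to show that the continuous variables of (2) give little help.

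Several ingredients are borrowed. The role of bounded polynomials on unbounded sets is familiar from Schmüdgen's work [16]. Evaluating symmetrized polynomials at fractional points goes back to Grigoriev [9], and we combine it with Markov's inequality as in [15]. The Chebyshev bound for the inverse noise operator is known (see [8]), and the product in Lemma 4.2 follows the small-error approximations of the OR function in [4].

In what follows, $[n]=\{1,\dots,n\}$, $a_j$ is the $j$th column of $A$, and $\|\cdot\|$ is the Euclidean or spectral norm. For $J\subseteq[n]$, we denote by $J^c$ its complement, by $1_J$ its indicator vector, and by $x_J$ and $A_J$ the corresponding subvector and column submatrix. We put $z(J)=\sum_{i\in J}z_i$ and $z^J=\prod_{i\in J}z_i$. The Chebyshev polynomial of degree $d$ is $T_d$.

## 2 Relaxations of the MPEC formulation

This section defines the relaxations and records their basic properties. Replace $|x|$ by a vector $t\ge|x|$, and put $z=e-v$ and $w=\langle e,z\rangle$. Since an optimal $v$ in (2) is binary, we may use the equations
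$$Ax-b=0,\qquad v_i^2-v_i=0,\qquad v_ix_i=0,\qquad v_it_i=0\tag{4}$$
and the inequalities
$$v_i\ge0,\qquad z_i\ge0,\qquad t_i\pm x_i\ge0,\qquad Mz_i-t_i\ge0.\tag{5}$$
We always assume $M\ge\|x^*\|_\infty$, and omit the last inequality when $M=\infty$.

Let $\mathcal I_d$ be the span of the polynomial multiples, of degree at most $d$, of the left sides in (4). We write $\equiv$ for equality modulo $\mathcal I_d$ at the degree under discussion. A *product* means a possibly empty product of left sides in (5). Let $\mathcal C_d$ be the convex cone generated by $\mathcal I_d$ and the polynomials $gp^2$ of degree at most $d$, where $g$ is a product and $p\in\mathbb R[x,t,v]$. The relaxation of degree $d\ge1$ is the semidefinite program
$$\lambda_d(M)=\inf\big\{\mathcal L(w):\ \mathcal L(1)=1,\ \mathcal L\ge0\text{ on }\mathcal C_d\big\},\tag{6}$$
over linear functionals $\mathcal L$ on the polynomials of degree at most $d$. Its value lies in $[0,r]$, is nondecreasing in $d$, and is nonincreasing in $M$. For $d=1$ and $M<\infty$, it is the minimum of $\|x\|_1/M$ subject to $Ax=b$ and $\|x\|_\infty\le M$.

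**Remark 2.1.** A feasible functional in (6) is feasible for the Lasserre and Sherali–Adams [17] relaxations of the same degree, with $|x|$ modelled by $t$. Since $\langle v,t\rangle\in\mathcal I_2$, upper bounds on $\lambda_d(M)$ apply to these relaxations of both (2) and (3), for every $\rho$. They remain valid if $Ax=b$ is weakened to $\|Ax-b\|^2\le\delta^2$. They also cover the ball constraint $\|x\|^2+\|z\|^2\le R^2$ of [5] when $R^2\ge n(M^2+1)$.

We shall freely use two facts: $\mathcal C_d\,\mathcal C_{d'}\subseteq\mathcal C_{d+d'}$, and a polynomial in $v$ of degree at most $d$ that vanishes on $\{0,1\}^n$ lies in $\mathcal I_d$.

**Proposition 2.1.**

**(a)** *If $w-\lambda\in\mathcal C_d$, then $\lambda_d(M)\ge\lambda$. Conversely, if $\lambda<\lambda_d(M)$, then $w-\lambda$ lies in the closure of $\mathcal C_d$, and in $\mathcal C_d$ itself when $M<\infty$.*

**(b)** *If no solution of $Ax=b$ vanishes on $C\subseteq[n]$, then $v^C\in\mathcal I_{|C|+1}$. Consequently $d^*(M)\le n+1$.*

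**Proof.** (a) The first claim is clear. Let $\lambda<\lambda_d(M)$, and let $\mathcal L\ge0$ on $\mathcal C_d$. Then $\mathcal L(w-\lambda)\ge0$: this follows from (6) if $\mathcal L(1)>0$, and from $w\in\mathcal C_1$ if $\mathcal L(1)=0$. By the bipolar theorem, $w-\lambda$ lies in the closure of $\mathcal C_d$.

If $M<\infty$, each monomial $f$ of degree at most $d$ satisfies $c\pm f\in\mathcal C_d$ for some constant $c$. This follows inductively from (5) and
$$2(cc'\pm ff')=(c+f)(c'\pm f')+(c-f)(c'\mp f').$$
Hence $1$ is an interior point of $\mathcal C_d$. Applying the preceding paragraph to a slightly larger $\lambda$ finishes the proof.

(b) Choose $y$ with $\langle y,b\rangle=1$ and $\langle y,a_j\rangle=0$ for $j\notin C$. Then
$$v^C=v^C\langle y,b-Ax\rangle+\sum_{i\in C}\langle y,a_i\rangle v^Cx_i\in\mathcal I_{|C|+1}.\tag{7}$$
Thus every term with a negative coefficient in $w-r=\sum_C(n-|C|-r)v^Cz^{C^c}$ lies in $\mathcal I_{n+1}$. □

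The next lemma is our source of certificates.

**Lemma 2.1.** *Let $H\subseteq[n]$, let $k\ge0$ be an integer, and let $k'\ge\max\{k+1,|H|\}$. Suppose a univariate polynomial $f$ of degree at most $d$ vanishes at $0,\dots,k-1$ and is nonnegative on $[k,k']$. Then $f(z(H))$ and $f(v(H))$ lie in $\mathcal C_d$.*

**Proof.** Write $f(y)=\binom yk\tilde f(y)$, so that $\tilde f\ge0$ on $[k,k']$. By the Markov–Lukács theorem, $\tilde f$ is a sum of terms of degree at most $\deg\tilde f$, each a square times one of $1$, $y-k$, $k'-y$ and $(y-k)(k'-y)$. For $y=z(H)$ we have $k'-y\in\mathcal C_1$ and
$$\binom yj\equiv\sum_{J\subseteq H,\,|J|=j}z^J\in\mathcal C_j.$$
Since $\binom yk(y-k)=(k+1)\binom y{k+1}$, the claim follows. The proof for $v(H)$ is the same. □

## 3 Relaxations without a bound

Throughout this section $M=\infty$, and $\mathcal S$ denotes the set defined by (4) and (5). Write $u=(x,t)$ and
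$$F_J=\{u:\ Ax=b,\ x_J=0,\ t_J=0\},\qquad \kappa=\min\{|J|:\ F_J=\emptyset\}.$$

A polynomial $f(u)$ that is bounded on $\{u\in F_J:t\ge|x|\}$ is constant on $F_J$. Indeed, for fixed $x$ it is bounded on a translated orthant in $t_{J^c}$, and so equals $f(x,0)$. The latter polynomial is then bounded on an affine space, and hence constant there.

Choose $u[J]\in F_J$ for $|J|<\kappa$, and put $u[J]=0$ otherwise. Define a linear functional $\ell$ by
$$\ell\Big(q(u)\prod_{i\in J}v_i^{k_i}\Big)=q(u[J])\qquad(\text{all }k_i\ge1).$$
It annihilates all multiples of $v_i^2-v_i$, $v_ix_i$ and $v_it_i$. It also annihilates $(Ax-b)_jq$ when $\deg q<\kappa$. Hence $\ell=0$ on $\mathcal I_\kappa$. Moreover, $\ell(f)=f(e)$ for $f\in\mathbb R[v]$, so $\ell(1)=1$ and $\ell(w)=0$. Although $\ell$ need not be feasible in (6), it has the following positivity property.

**Lemma 3.1.** *Let $g$ be a product, and let $p\in V_g:=\{p:\deg g+2\deg p\le\kappa\}$.*

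**(a)** *If $gp^2$ is bounded on $\mathcal S$, then $\ell(gp^2)\ge0$.*

**(b)** *If $gp$ vanishes identically on $\mathcal S$ but $g$ does not, then $\ell(gpp')=0$ for all $p'\in V_g$.*

**Proof.** Let $f$ be bounded on $\mathcal S$ and have degree less than $\kappa$ in $v$. Reduce it, using $v_i^2=v_i$, to $\sum_{|J|<\kappa}v^Jf_J(u)$. Since
$$f_J(u)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}f(u,1_{J'})$$
and $F_J\subseteq F_{J'}$, the polynomial $f_J$ has a constant value $c_J$ on $F_J$. Put $\bar f=\sum_Jc_Jv^J$, and note that $\bar f=0$ if $f$ vanishes on $\mathcal S$. We claim that
$$\ell(fq)=\ell(\bar fq)\qquad\text{whenever }\deg f+\deg q\le\kappa.\tag{8}$$
It suffices to take a monomial $q$, whose $v$-variables are indexed by $J'$, and to check that $f_J(u[J\cup J'])=c_J$. If $|J\cup J'|<\kappa$, the point $u[J\cup J']$ lies in $F_J$. Otherwise $|J|\ge\deg f$, so $f_J$ is a constant polynomial. This proves (8).

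In (b) we may assume $p\ne0$. Then $p$ is nonconstant, so $\deg(gp)<\kappa$, and (8) with $f=gp$ gives the result.

For (a), suppose first that $g$ has a factor $t_i\pm x_i$. For $v=1_J$, the polynomial $gp^2$ is constant on $F_J$, and this factor has a zero on every nonempty $F_J$. Thus $gp^2$ vanishes on $\mathcal S$. Its degree in $v$ is less than $\kappa$, so (8) gives $\ell(gp^2)=0$.

Now let $g\in\mathbb R[v]$. If $p$ is constant, then $\ell(gp^2)=g(e)p^2\ge0$. Otherwise $\deg(gp)<\kappa$. After reduction by $v_i^2=v_i$, either $g=0$, or we may assume that
$$g=v^Iz^{I'},\qquad I\cap I'=\emptyset,\qquad p=\sum_{J\cap(I\cup I')=\emptyset}v^Jp_J(u).$$
Then $f=gp$ is bounded on $\mathcal S$. By construction $\bar f=g\bar p$, where $\bar p$ is obtained by replacing each $p_J$ with its value on $F_{I\cup J}$. Two applications of (8) give
$$\ell(gp^2)=\ell(\bar fp)=\ell(f\bar p)=\ell(\bar f\bar p)=g(e)\bar p(e)^2\ge0.\qquad\square$$

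We can now identify the first nontrivial relaxation for arbitrary data.

**Theorem 3.1.** *We have $\lambda_d(\infty)=0$ for $d\le\kappa$, and $\lambda_d(\infty)\ge1$ for $d\ge\kappa+1$.*

**Proof.** Suppose $0<\lambda<\lambda_\kappa(\infty)$. By Proposition 2.1(a), $w-\lambda$ is a limit of polynomials $f_\nu\in\mathcal C_\kappa$. There are finitely many products $g$ of degree at most $\kappa$. By diagonalizing Gram matrices, we may assume that each occurs in $f_\nu$ with at most $\dim V_g$ squares.

Delete from $f_\nu$ its part in $\mathcal I_\kappa$ and the terms whose $g$ vanishes identically on $\mathcal S$. In each remaining term $gp^2$, project $p$ along the subspace $\{p\in V_g:gp=0\text{ on }\mathcal S\}$ onto a fixed complement. These operations preserve the values on $\mathcal S$ and, by Lemma 3.1, do not increase $\ell(f_\nu)$.

On each complement, the sum of the values of $gp^2$ over a suitable finite subset of $\mathcal S$ is a positive definite form in $p$. As $0\le gp^2\le f_\nu$ on $\mathcal S$, the projected polynomials stay bounded. Passing to a subsequence, we obtain a finite sum with
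$$\sum gp^2=w-\lambda\ \text{ on }\mathcal S,\qquad \sum\ell(gp^2)\le\ell(w-\lambda)=-\lambda.$$
Every term lies between $0$ and $n$ on $\mathcal S$, which contradicts Lemma 3.1(a). This proves the first claim.

For the second, take $|C|=\kappa$ with $F_C=\emptyset$. The multilinear polynomial $z(C)-1+v^C$ is nonnegative on $\{0,1\}^C$, so it is a nonnegative combination of the products $v^Jz^{C\setminus J}$. By (7), $z(C)-1\in\mathcal C_{\kappa+1}$, and hence $w-1\in\mathcal C_{\kappa+1}$. □

Call the data *generic* if every $m$ columns of $A$ are independent, and $b$ lies in the span of $m-1$ columns only when they include all columns indexed by $S$. This holds almost surely if $A$ has a density and $b=Ax^*$ with $x^*$ fixed. Indeed, $\det[A_H,Ax^*]$ is a nonzero polynomial in $A$ when $|H|=m-1$ and $S\not\subseteq H$.

**Theorem 3.2.** *For generic data with $2r\le m$,*
$$\lambda_d(\infty)=\begin{cases}0&\text{if }d\le n-m+1,\\ r&\text{if }d\ge n-m+2.\end{cases}$$

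**Proof.** Put $q=n-m$. By genericity, $\kappa=q+1$, and $F_C=\emptyset$ for each set $C$ of size $q+1$ that meets $S$. The first case follows from Theorem 3.1.

Fix $i\in S$ and let $y=v([n]\setminus\{i\})$. By Proposition 2.1(b), $v_i\binom yq\in\mathcal I_{q+2}$. Consider
$$f(y)=(y-q+1)\Big(\binom y{q-1}-1\Big)=q\binom yq+q-1-y.$$
The binomial coefficient $\binom y{q-1}$ has modulus at most one on $[0,q-1]$ and is at least one on $[q-1,\infty)$. Thus $f\ge0$ on $[0,\infty)$, and Lemma 2.1 with $k=0$ gives
$$v_i(w-m)\equiv v_i(q-1-y)\equiv v_if(y)\in\mathcal C_{q+2}.$$
Summing over $i\in S$ and writing $s=v(S)$, we get $s(w-m)\in\mathcal C_{q+2}$. The identity
$$r(w-r)=s(w-m)+z(S)z(S^c)+s^2+(m-2r)s$$
now shows that $w-r\in\mathcal C_{q+2}$. □

**Remark 3.1.** The same thresholds hold for the penalty problem (3) when $v$ is declared binary and $\rho$ is large. The certificates above use complementarity only to certify $-v^C$. With $y$ as in (7) and $c\ge\|A^Ty\|_\infty$, the penalty term can take over this role, because
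$$c\sum_{i\in C}v_it_i-v^C=c\sum_{i\in C}v_it_i\big(1-v^{C\setminus\{i\}}\big)+v^C\sum_{i\in C}\big(ct_i-\langle y,a_i\rangle x_i\big)+v^C\langle y,Ax-b\rangle.$$

## 4 Relaxations with a bound

We now take $M<\infty$, and give two upper estimates for $\lambda_d(M)$ followed by a sufficient degree for exactness. We use the following classical facts for polynomials of degree at most $d$ (see [3]).

- (Markov) If $|f|\le1$ on an interval of length $l$, then $|f'|\le2d^2/l$ there.
- (Chebyshev) If $|f|\le1$ on $[-1,1]$, then $|f(y)|\le T_d(y)\le(y+\sqrt{y^2-1})^d$ for $y\ge1$.
- (Bernstein) If $|h|\le1$ on the unit circle, then $|h'|\le d$ there.
- (Fejér–Riesz) If $f\ge0$ on $[-1,1]$, then $f(\cos\vartheta)=|h(\exp(\mathrm i\vartheta))|^2$ for some $h$ with $\deg h\le d$.

The inequalities extend to vector-valued polynomials by taking inner products with unit vectors.

Call $(x,z)$ *admissible* if $z\in\{0,1\}^n$, $Ax=b$ and $|x|\le Mz$. In Section 3, the terms of a certificate could not vary with $x$. The next lemma says that they can now vary only slowly.

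**Lemma 4.1.** *Let $0<\lambda<\lambda_d(M)$. There is a vector-valued map $P(x,z)$, defined for $\|x\|_\infty\le M$ and polynomial of degree at most $d$ in $z$, such that:*

**(a)** *$\|P(x,z)\|^2=\langle e,z\rangle-\lambda$ for every admissible $(x,z)$;*

**(b)** *if $(x,z)$ and $(x',z)$ are admissible and $\|x\|_\infty,\|x'\|_\infty\le M_0\le M/4$, then*
$$\|P(x,z)-P(x',z)\|\le5d\sqrt n\,M_0/M.$$

**Proof.** By Proposition 2.1(a), $w-\lambda\equiv\sum_jg_jp_j^2$. Set $t=Mz$ and discard the terms with a factor $Mz_i-t_i$. At admissible points, $Mz_i\pm x_i=z_i(M\pm x_i)$. Hence $g_j=\chi_j(z)\pi_j(x)$ there, where $\chi_j$ is a product of factors $z_i$ and $1-z_i$, and $\pi_j$ is a product of factors $M\pm x_i$. Both have degree at most $\deg g_j$. The map with components $P_j=\chi_j\sqrt{\pi_j}\,p_j$ satisfies (a).

For (b), let
$$x(s)=\frac{x+x'}2+\frac{sM}{4M_0}(x'-x),\qquad -1\le s\le1.$$
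Each $(x(s),z)$ is admissible, $\|x(s)\|_\infty\le3M/4$, and $x,x'$ correspond to $s=\mp2M_0/M$. The functions $P_j(x(s),z)^2$ are nonnegative polynomials of degree at most $d$ in $s$, with sum at most $n$. With $s=\cos\vartheta$, write them as $|h_j(\exp(\mathrm i\vartheta))|^2$. Bernstein's inequality for $h=(h_j)$ gives $\|h'\|\le d\sqrt n$ on the circle.

Since $|P_j|=|h_j|$, we have $|\mathrm dP_j/\mathrm d\vartheta|\le|h_j'|$ away from the zeros of $P_j$. The function $P_j$ is smooth in $\vartheta$ and either has isolated zeros or vanishes identically, so the inequality holds everywhere. Integrating over an arc of length $2\arcsin(2M_0/M)\le5M_0/M$ proves (b). □

We next glue the polynomials $P(x,\cdot)$ belonging to different solutions $x$ into one polynomial, and evaluate it at the infeasible point $z=0$.

**Theorem 4.1.** *Let $U\subseteq[n]$ contain each index independently with probability $\xi\le1/2$. Suppose that, with probability at least $1-\beta$, the system $Ax=b$ has a solution supported on $U$ with $\|x\|_\infty\le M_0$, where $M_0\le M/4$. Then*
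$$\lambda_d(M)\le10n\Big(\frac{dM_0}M+\beta\Big)\exp\big(12d\sqrt\xi\big).$$

**Proof.** For a vector-valued function $f$ on $\{0,1\}^n$, put
$$\|f\|_{\sup}=\max_z\|f(z)\|,\qquad R_Uf(z)=f(z\vee1_U),\qquad R=\mathbb E\,R_U,$$
where $\vee$ is the componentwise maximum. Write $f$ as a multilinear polynomial in $v=e-z$. Then $R_U$ sets $v_U=0$, and $R$ replaces $v$ by $(1-\xi)v$. Thus $R$ is invertible, preserves degrees and commutes with every $R_U$.

For binary $v$, the polynomial $s\mapsto f(sv)$ is bounded by $\|f\|_{\sup}$ on $[0,1]$. If $\deg f\le d$, Chebyshev's inequality at $s=1/(1-\xi)$ therefore gives
$$\|R^{-1}f\|_{\sup}\le\Big(\frac{1+\sqrt\xi}{1-\sqrt\xi}\Big)^d\|f\|_{\sup}\le\Lambda\|f\|_{\sup},\qquad\Lambda:=\exp(3d\sqrt\xi).\tag{9}$$

Let $0<\lambda<\lambda_d(M)$ and take $P$ from Lemma 4.1. Call $U$ good if it supports a solution $x[U]$ as in the statement. Set $G_U(z)=P(x[U],z\vee1_U)$ for good $U$, and $G_U=0$ otherwise. Then $\|G_U\|_{\sup}\le\sqrt n$. For good $U$ and $U'$, Lemma 4.1(b) gives
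$$\|R_UG_{U'}-R_{U'}G_U\|_{\sup}\le5d\sqrt n\,M_0/M.$$
Define $G=R^{-1}\mathbb E\,G_{U'}$, where $U'$ has the same law as $U$. Then $\deg G\le d$ and $\|G\|_{\sup}\le\Lambda\sqrt n$. For each good $U$,
$$R_UG-G_U=R^{-1}\,\mathbb E_{U'}\big(R_UG_{U'}-R_{U'}G_U\big),$$
and so $\|R_UG-G_U\|_{\sup}\le\Lambda\varepsilon\sqrt n$, where $\varepsilon=5dM_0/M+\beta$.

The polynomial $\Delta(z)=\|G(z)\|^2-\langle e,z\rangle+\lambda$ has degree at most $2d$. For good $U$, Lemma 4.1(a) gives $R_U\Delta=\|R_UG\|^2-\|G_U\|^2$, whence $|R_U\Delta|\le2\Lambda^2n\varepsilon$. For every $U$, we have $|R_U\Delta|\le2\Lambda^2n$. Averaging and applying (9) in degree $2d$, we obtain
$$\lambda\le\Delta(0)\le\Lambda^2\|R\Delta\|_{\sup}\le2\Lambda^4n(\varepsilon+\beta).$$
This proves the theorem. □

Theorem 4.1 is effective for large $M$. For moderate $M$ we need an estimate with a sharp leading constant.

**Theorem 4.2.** *Let $K\ge2$ be an integer, and let $B_0,B_1,\dots,B_{2N}\subseteq[n]$ be disjoint, with $|B_j|=s$ for $j\ge1$. Suppose that $x^j$ is supported on $B_j$, that $\|x^0\|_\infty\le M$, and that*
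$$A(x^0+x^j)=b,\qquad\|x^j\|_\infty\le M/K\qquad(1\le j\le2N).$$
*If $16Kd^2\le N$, then*
$$\lambda_d(M)\le|B_0|+\frac sK\Big(1+\frac3K\Big).$$

**Proof.** Let $|B_0|<\lambda<\lambda_d(M)$, and write $w-\lambda\equiv\sum gp^2$. For $\sigma,\sigma'\in\{0,1\}^N$, substitute
$$x=x^0+K\sum_j\sigma_jx^j-(K-1)\sum_j\sigma_j'x^{N+j},\qquad z=1_{B_0}+\sum_j\big(\sigma_j1_{B_j}+\sigma'_j1_{B_{N+j}}\big),$$
and $t=|x|$. All variables are affine in $(\sigma,\sigma')$. Each left side in (5) is a nonnegative function of at most one bit, so its square root is also affine on the cube. Hence $\sum gp^2=\|P(\sigma,\sigma')\|^2$ for a vector-valued polynomial $P$ of degree at most $d$.

Let $y$ and $y'$ be the numbers of ones in $\sigma$ and $\sigma'$. The equations (4) hold when $Ky-(K-1)y'=1$. In particular, they hold at
$$y=1+(K-1)\tau,\qquad y'=1+K\tau\tag{10}$$
for $\tau=0,\dots,\tau_1$, where $\tau_1=\lceil N/K\rceil-1\ge2d$.

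Take $\sigma,\sigma'$ independent and uniform with given $y,y'$. The mean of $\sigma^J$ is $\binom y{|J|}/\binom N{|J|}$, and similarly for $\sigma'$. Therefore $\mathbb EP$ is a polynomial of degree at most $d$ in $(y,y')$, and
$$\mathbb E\|P\|^2=\|\mathbb EP\|^2+V_1+V_2,\qquad V_1=\mathbb E_\sigma\|\mathbb E_{\sigma'}P-\mathbb EP\|^2,\quad V_2=\mathbb E\|P-\mathbb E_{\sigma'}P\|^2,$$
where $V_1,V_2$ are polynomials of degree at most $2d$ in $(y,y')$. They are nonnegative at the integer points of $[0,N]^2$. Also $V_1(0,y')=0$ and $V_2(y,0)=0$ at these points, and hence identically, since $N\ge2d$.

On the line (10), the equation
$$|B_0|+s(y+y')-\lambda=\|\mathbb EP\|^2+V_1+V_2\tag{11}$$
holds for $\tau=0,\dots,\tau_1$, and thus for all real $\tau$. On this line write $V_1=y\,\varphi(\tau)$, where $\varphi$ is a polynomial. At the integer points we have $y'\le2y$, so (11) gives $0\le\varphi\le3s$ there.

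Let $\Gamma$ be the maximum of $|\varphi|$ on $[-1,\tau_1]$. By Markov's inequality, $|\varphi'|\le8d^2K\Gamma/N\le\Gamma/2$ on this interval. Each of its points is within distance one of $\{0,\dots,\tau_1\}$, so $\Gamma\le3s+\Gamma/2$. Consequently $|\varphi'|\le3s$ and $\varphi(-1/K)\ge-3s/K$.

At $\tau=-1/K$ we have $(y,y')=(1/K,0)$, so $V_2=0$. Now (11) yields $|B_0|+s/K-\lambda\ge-3s/K^2$, as required. □

To go in the other direction, we use a lemma that reduces the coefficients of a family of covering inequalities to one.

**Lemma 4.2.** *Let $H\subseteq[n]$, $h=|H|+2$ and $K\ge1$, and let $k\ge1$ be an integer. Let $Q$ be the least integer with $4^Q\ge kK(k+h)^{2k+1}$. Suppose that $\chi,\psi\in\mathcal C_{d_0}$ and*
$$\chi\cdot\big(Kz(H\setminus J)-k\big)+\psi\in\mathcal C_{d_0}\qquad\text{for all }J\subseteq H\text{ with }|J|<k.\tag{12}$$
*Then $\chi\cdot(z(H)-k)+\psi\in\mathcal C_{d_0+D}$ with $D=O(Q\sqrt h)$. If $\psi=0$, one can take $D=O(Q+\sqrt{Qh})$. The implied constants are absolute.*

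**Proof.** For integers $i\ge k$, put
$$\phi_i(y)=\tfrac12\Big[1-T_{D_i}\Big(1-\frac{2(y-i)}h\Big)\Big],\qquad D_i=\Big\lceil\sqrt{2h/(i-k+1)}\Big\rceil.$$
Then $\phi_i(i)=0$ and $0\le\phi_i\le1$ on $[i,i+h]$. Since $T_D(1+a)\ge1+D^2a$ for $a\ge0$, we also have $|\phi_i|\ge2$ on $[0,k-1]$.

Let $\Pi=\phi_{k+1}\cdots\phi_{k+Q}$ if $\psi=0$, and $\Pi=\phi_k^Q$ otherwise. In both cases $D=2k+1+2\deg\Pi$ has the stated order. For $0\le j<k$, define
$$q_j(y)=\binom yj\prod_{i=j+1}^k\Big(\frac{y-i}{j-i}\Big)^2,\qquad f_j=(y-j)q_j,\qquad E_j=\frac{q_j\Pi^2}{\Pi(j)^2}.$$
On $\{0,\dots,k\}$, $E_j$ is the indicator of $j$ and $f_j$ vanishes. All three polynomials are nonnegative on $[k,\infty)$, and $q_j\le f_j\le(k+h)^{2k+1}$ on $[k,k+h]$. Also $\Pi(j)^2\ge4^Q$.

Put $y=z(H)$. We have the identity
$$\chi\cdot(y-k)+\psi=\sum_jE_j\big[\chi\cdot(K(y-j)+j-k)+\psi\big]+\psi\Big(1-\sum_jE_j\Big)+\chi\cdot(F_1+F_2),\tag{13}$$
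where
$$F_1=y-k+\sum_j(k-j)E_j-K\sum_j\frac{f_j}{\Pi(j)^2},\qquad F_2=K\sum_j\frac{f_j(1-\Pi^2)}{\Pi(j)^2}.$$
We check that each term on the right of (13) lies in $\mathcal C_{d_0+D}$.

Add $j\chi$ to (12), multiply by $z^J$ and sum over $|J|=j$. Since $E_j$ is $\binom yj$ times a square, this handles the first sum.

The polynomial $F_1$ vanishes at $0,\dots,k$, and is nonnegative on $[k+1,k+h]$ by the choice of $Q$. Hence $F_1\in\mathcal C_D$ by Lemma 2.1.

If $\Pi=\phi_k^Q$, the same reasoning applies to $F_2$. In this case $1-\sum_jE_j$ vanishes at $0,\dots,k-1$ and is nonnegative on $[k,k+h]$, so it also lies in $\mathcal C_D$.

If $\psi=0$, the middle term of (13) is absent, and
$$f_j(1-\Pi^2)=\sum_{i=k+1}^{k+Q}f_j\,\phi_{k+1}^2\cdots\phi_{i-1}^2\,(1-\phi_i^2).$$
The $i$th summand vanishes at $0,\dots,i-1$ and is nonnegative on $[i,i+h]$. Lemma 2.1 again gives $F_2\in\mathcal C_D$. □

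**Theorem 4.3.** *Let $\alpha$ be as in Section 1. There is an absolute constant $C$ such that, for all data,*
$$d^*(M)\le\min\Big\{n+1,\ C\sqrt{n\big(r\ln n+\ln(M/\alpha)\big)}\Big\}.$$

**Proof.** If $|J|<r$, every solution of $Ax=b$ satisfies $\|x_{J^c}\|_1>\alpha$. Thus $Mz(J^c)\ge\alpha$ on the nonempty polyhedron given by $Ax=b$ and (5). By Farkas' lemma, $Mz(J^c)-\alpha\in\mathcal C_1$.

Apply Lemma 4.2 with $H=[n]$, $k=r$, $K=rM/\alpha$, $\chi=1$ and $\psi=0$. Here $Q=O(r\ln n+\ln(M/\alpha))$. If $Q\le n$, we obtain $d^*(M)=O(\sqrt{nQ})$. If $Q>n$, the same estimate follows from the bound $d^*(M)\le n+1$ of Proposition 2.1(b). □

## 5 Gaussian measurement matrices

In this section we show that the estimates of Section 4 meet. The entries of $A$ are independent $N(0,1)$ variables, and $b=Ax^*$ for a deterministic $x^*$ with $1\le r\le m$ nonzero entries. The data are almost surely generic, so $x^*$ solves (1). "With high probability" means with probability tending to one as $n\to\infty$.

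We use the following bounds from [6]. For a $k\times m$ standard Gaussian matrix with $k\ge m$, and any $\tau>0$, each of the events
$$\sigma_{\min}<\sqrt k-\sqrt m-\tau,\qquad\sigma_{\max}>\sqrt k+\sqrt m+\tau\tag{14}$$
has probability at most $\exp(-\tau^2/2)$.

### 5.1 Large bounds

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $m\le n/100$ and $1\le|x_i^*|\le n$ for $i\in S$. With high probability, for all $M\ge n^{12}$,*
$$c\min\Big\{\sqrt{\tfrac nm}\,\ln M,\ \sqrt{n\ln M},\ n\Big\}\le d^*(M)\le C\min\Big\{\sqrt{n(r\ln n+\ln M)},\ n\Big\},$$
*and $\lambda_d(M)\le20/n^2$ for every $d$ below the left side. In particular,*
$$d^*(M)=\Theta\big(\min\{\sqrt{n\ln M},\,n\}\big)\qquad\text{if also }\ln M\ge m+r\ln n.$$

**Proof.** With high probability, $\|b\|\le\sqrt n\|x^*\|\le n^2$ and $\|A\|\le3\sqrt n$.

Let $k$ be an integer with $32\max\{m,\ln n\}\le k\le n/2$, and take $\xi=k/n$ in Theorem 4.1. Let $\beta_k$ be the probability, given $A$, that $A_UA_U^T$ has an eigenvalue below one. Chernoff's bound gives $\mathbb P(|U|<k/2)\le\exp(-k/8)$. Using (14) with $\tau=\sqrt{k/8}$, we obtain $\mathbb E\beta_k\le2\exp(-k/16)$. Thus $\beta_k>\exp(-k/32)$ has probability at most $2\exp(-k/32)$. Summing over $k$, we see that with high probability $\beta_k\le\exp(-k/32)$ for all these $k$.

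If $A_UA_U^T$ has no eigenvalue below one, the least-norm solution supported on $U$ has norm at most $M_0=n^2$. Put $\mu=\min\{\ln M,n/100\}$ and $k=32\max\{m,\lceil\mu\rceil\}$. For large $n$ and $d\le\frac\mu{24}\sqrt{n/k}$, Theorem 4.1 gives
$$\lambda_d(M)\le10n(n^3+1)\exp(-\mu/2)\le20/n^2.$$
This proves the lower bound on $d^*(M)$.

For the upper bound we estimate $\alpha$. For each $J$ with $|J|=r-1$, choose a unit vector $y$ that depends only on $A_J$ and is orthogonal to its columns. Then $\langle y,b\rangle$ is a centered Gaussian variable with variance $\|x^*_{S\setminus J}\|^2\ge1$. By a union bound, with probability at least $1-1/n$ we have $|\langle y,b\rangle|>n^{-r}$ for all $J$.

Given a solution $x$, let $J$ index its $r-1$ largest entries in modulus. Then
$$n^{-r}<|\langle y,A_{J^c}x_{J^c}\rangle|\le3n\|x_{J^c}\|_\infty.$$
Thus we may take $\alpha=n^{-r-1}/3$ in Theorem 4.3. □

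### 5.2 The critical scale

Now keep $r$ and $x_S^*$ fixed, and define
$$\Phi(\omega)=\min_{I\subseteq S}\Big\{r-|I|+\frac{\|x_I^*\|}\omega\Big\},\qquad\theta=\min_{\emptyset\ne I\subseteq S}\frac{\|x_I^*\|}{|I|}.$$
The function $\Phi$ is continuous on $(0,\infty)$, and $\Phi(\omega)=r$ if and only if $\omega\le\theta$.

**Theorem 5.2.** *Suppose $m/\ln n\to\infty$, $m=n^{o(1)}$ and $M=\omega\sqrt{m/(2\ln n)}$, with $\omega>0$ fixed.*

**(a)** *If $d\ge r+1$ and $\ln d/\ln n\to\gamma\in[0,1/2)$, then $\lambda_d(M)\to\Phi\big(\omega\sqrt{1-2\gamma}\big)$ in probability.*

**(b)** *If $\omega<\theta$, then $d^*(M)\le r+1$ with high probability. If $\omega\ge\theta$, then*
$$\frac{\ln d^*(M)}{\ln n}\to\frac12\Big(1-\frac{\theta^2}{\omega^2}\Big)\qquad\text{in probability}.$$

**Proof.** We prove that each of the following holds with high probability.

(i) For fixed $0<\eta<1$, we have $\lambda_d(M)\le\Phi(\omega\eta)+o(1)$ for $d\le n^{(1-\eta^2)/2-o(1)}$.

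(ii) For fixed $0<\eta\le1$ and $\eta'>\eta$, we have $\lambda_d(M)\ge\Phi(\omega\eta')$ for some $d=O(n^{(1-\eta^2)/2}\ln n)$. If $\eta=1$, one can take $d=r+1$.

Part (a) follows by letting $\eta$ increase to $\sqrt{1-2\gamma}$ in (i), and letting $\eta,\eta'$ decrease to it in (ii), with $\eta=1$ when $\gamma=0$. For (b), use (ii) with $\eta'=\theta/\omega$, taking $\eta=1$ if $\omega<\theta$ and $\eta\uparrow\eta'$ otherwise. When $\omega>\theta$, use also (i) with $\eta\downarrow\theta/\omega$.

Put $\varepsilon=\sqrt{\ln n/m}$. By the standard tail bound for sums of independent subexponential variables, with high probability
$$\langle a_i,a_j\rangle/m=\delta_{ij}+O(\varepsilon)\qquad\text{for all }i,j.\tag{15}$$
For nonempty $I\subseteq S$, let $b'=A_Ix_I^*$ and $\zeta_j=\langle a_j,b'\rangle/\|b'\|$ for $j\notin S$. By (15), $\|b'\|=(1+O(\varepsilon))\sqrt m\,\|x_I^*\|$. Given $A_S$, the $\zeta_j$ are independent standard normal variables, and they are independent of the components of the $a_j$ orthogonal to $b'$. With high probability, $\max_j|\zeta_j|\le\sqrt{2\ln n}$.

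*Proof of (i).* Let $I$ attain $\Phi(\omega\eta)$. The claim is trivial if $I$ is empty, so assume it is not. With high probability, $n^{1-\eta^2-o(1)}$ indices satisfy $\zeta_j>\eta\sqrt{2\ln n}$. From these indices form $2N$ disjoint blocks $B_l$ of size $s=m^3$, with $N=n^{1-\eta^2-o(1)}$.

For one block, let $W$ be the $(m-1)\times s$ Gaussian matrix of the components of its columns orthogonal to $b'$. By (14), with high probability all blocks satisfy
$$\sigma_{\min}(W)\ge\sqrt s/2,\qquad\|We\|\le2\sqrt{ms},$$
and have columns of norm at most $2\sqrt m$. The vector $f=e-W^T(WW^T)^{-1}We$ then satisfies $Wf=0$ and $\|f-e\|_\infty\le16m/\sqrt s=o(1)$.

Let $x^l$ equal $\|b'\|f/\sum_{j\in B_l}\zeta_jf_j$ on $B_l$ and zero elsewhere. Then $Ax^l=b'$ and, uniformly in $l$,
$$\|x^l\|_\infty\le(1+o(1))\frac{M\|x_I^*\|}{s\omega\eta}.$$
Apply Theorem 4.2 with $B_0=S\setminus I$, with $x^0$ the restriction of $x^*$ to $B_0$, and with an integer $K=(1+o(1))s\omega\eta/\|x_I^*\|$. Since $K\to\infty$ and $K=n^{o(1)}$, this gives (i).

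*Proof of (ii).* Put $\chi_I=v^Iz^{S\setminus I}$. Then
$$\sum_{I\subseteq S}\chi_I=1,\qquad w\equiv\sum_{I\subseteq S}\chi_I\big(r-|I|+z(S^c)\big).$$
It therefore suffices to show, for each nonempty $I$, that
$$\chi_I\big(z(S^c)-\nu\big)\in\mathcal C_d,\qquad\nu:=\|x_I^*\|/(\omega\eta').\tag{16}$$

Let $k=\lceil\nu\rceil$, and let $J\subseteq S^c$ with $|J|<k$. Put $J'=(S\setminus I)\cup J$ and
$$b''=b'-A_{J'}(A_{J'}^TA_{J'})^{-1}A_{J'}^Tb',\qquad y=b''/\|b''\|^2.$$
Then $\langle y,b\rangle=1$ and $A_{J'}^Ty=0$. As $|J'|$ is bounded, (15) gives
$$\|b''\|^2=\|b'\|^2+O(m\varepsilon^2),\qquad\langle a_j,b''\rangle=\langle a_j,b'\rangle+O(m\varepsilon^2)\quad(j\notin S\cup J).$$
Since $M=O(1/\varepsilon)$, it follows that, uniformly in $J$ and $j$,
$$c_j:=\nu M|\langle y,a_j\rangle|=\frac{|\zeta_j|}{\eta'\sqrt{2\ln n}}+O(\varepsilon).$$

By (4), $\chi_I\equiv\chi_I\sum_{j\notin S\cup J}\langle y,a_j\rangle x_j$. Together with $Mz_j\pm x_j\in\mathcal C_1$, this yields
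$$\chi_I\Big(\sum_{j\notin S\cup J}c_jz_j-\nu\Big)\in\mathcal C_{r+1}.\tag{17}$$

Let $H=\{j\notin S:|\zeta_j|>\eta\sqrt{2\ln n}\}$. For large $n$, we have $c_j\le1$ outside $H$ and $c_j\le K:=1+1/\eta'$ on $H$. If $\eta=1$, then $H$ is empty with high probability, and (17) with $J=\emptyset$ gives (16) for $d=r+1$.

In general $\mathbb E|H|=o(n^{1-\eta^2})$, so $|H|\le n^{1-\eta^2}$ with high probability. By (17), hypothesis (12) holds with $d_0=r+1$ and
$$\chi=\chi_I,\qquad\psi=\chi_I\big(z(S^c\setminus H)+k-\nu\big).$$
Here $Q=O(\ln n)$, so Lemma 4.2 gives (16) at the required degree. □

For example, suppose that $x^*$ has one nonzero entry, equal to one. With high probability, the relaxation of degree two is exact when $\omega<1$. For $\omega=2$, exactness requires degree $n^{3/8+o(1)}$, and without a bound it requires degree $n-m+2$. On the same instances the mutual coherence tends to zero by (15). Hence $l_1$-norm minimization, which is the first step of the method in [2], returns $x^*$ [7].

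**Remark 5.1.** These results concern the hierarchy (6), not every convex relaxation. If the value $r$ is supplied and $r-w\ge0$ is added to (5), the coherence argument of [7] works in degree four without any bound.

To see this, suppose the columns have unit norm and $|\langle a_i,a_j\rangle|\le\mu<1/(2r-1)$ for $i\ne j$. Put $h=x-x^*$, and let $z_i'=1$ on $S$ and $z_i'=z_i$ elsewhere. The squares $(z_j'h_i\pm z_i'h_j)^2$ and the relation $\|Ah\|^2\equiv0$ certify that $\big(\mu(\langle e,z'\rangle-1)-1\big)\|h\|^2\ge0$. The added inequality gives $\langle e,z'\rangle\le2r$. Thus every feasible $\mathcal L$ has $\mathcal L(\|h\|^2)=0$, and so $\mathcal L(x)=x^*$.

## 6 Conclusions

The MPEC formulation and its exact penalty need no bound on the variables, but their standard convex relaxations depend strongly on one. Without a bound, we found the first nontrivial degree for all data, and showed that it is also the first exact degree for generic sparse instances. With a bound, we estimated the exact degree through the penalty threshold. For Gaussian matrices, we determined its order for large $M$ and the limiting value of the hierarchy at the critical scale.

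Some questions remain open. The two sides of Theorem 5.1 need not have the same order when $\ln M$ is much smaller than $m+r\ln n$. The proofs of Theorems 3.1 and 4.1 use points with $t\ne|x|$, and we do not know whether these theorems survive the additional equations $t_i^2=x_i^2$. It would also be useful to determine the degree needed with an objective cutoff beyond the coherence range of Remark 5.1.
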